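# THE ALGEBRAIC DEGREE OF ALGORITHMS WITH FINITE DEVIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the recovery of a linear image of $x$ from $n$ generic linear measurements, where $x$ lies in the unit ball of a semialgebraic norm on $\mathbb R^m$ and $2\le n<m$. We ask which equations an algorithm must solve if its local error is to stay within a constant factor of the best possible. To recover $x$ itself in $\ell_p^m$, with $p\ge4$ even, a homogeneous algorithm needs algebraic degree at least $(p-1)^{m-n}$. We show that without homogeneity, one equation of degree at most $n-1$ gives the factor $1+\varepsilon$. If a power of the norm is a polynomial, the degree can be taken odd and the number of operations bounded. Both degree bounds are attained, for suitable norms and open sets of measurements, when $m\ge 2n-2$.

## 1. INTRODUCTION

Let $x$ be an unknown element of the unit ball $F_0$ of a norm on $\mathbb R^m$. We are given the information $y=Nx\in\mathbb R^n$ and seek an approximation $\varphi(y)$ to $Sx$, where $N$ and $S$ are linear. Wasilkowski and Woźniakowski [78] measure the quality of $\varphi$ by its *deviation*. This is the largest ratio, over all data $y$, of the local error of $\varphi$ to the least possible local error.

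They prove that the spline algorithm, which applies $S$ to the interpolant of least norm, has deviation at most two. When the spline algorithm is unique, they prove that every other homogeneous algorithm has infinite deviation. Outside the Hilbert case the spline is generally nonlinear, and they point out that it may be expensive to compute.

This leaves open what can be done by algorithms which are not homogeneous, that is, which exploit the numerical value of the bound $\|x\|\le1$. We ask:

(1.1) Can an algorithm with small deviation be algebraically simpler than the spline algorithm?

(1.2) What is the least degree of the equations that such an algorithm must solve?

The answer to (1.1) is affirmative. For semialgebraic norms and generic $N$, the answer to (1.2) is governed by $n$ alone, whatever the dimension $m$ and the degree of the norm.

Splines and central algorithms are surveyed by Krieg and Ullrich [26]. For the global error, Krieg and Kritzer [24] show that homogeneity costs at most a factor of two. If $F_0$ is a polytope, the barycentric coordinates of Warren [96] give a rational interpolatory algorithm.

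The algebraic degree of exact minimizers has been studied by Bajaj [88], Nie and Ranestad [09], Nie, Ranestad and Sturmfels [10], and Kubjas, Kuznetsova and Sodomaco [21]. It typically grows exponentially with the dimension. These papers concern generic data. Deviation is a supremum over all data, and we shall see that its algebraic cost is decided by special data on the boundary of $N(F_0)$.

Our main tool, Lemma 4.1, is a form of the generic projection theorem of Mather [73], and its proof uses his idea. The obstruction in Section 6 is akin to the example of Kollár and Nowak [15] of a continuous rational function whose restriction to a line is irrational. We know of no earlier answer to (1.1) or (1.2).

The paper is arranged as follows. Section 2 contains the definitions. In Section 3 we show that for $\ell_p^m$, $p\ge4$ even, $S=I$ and generic $N$, homogeneous algorithms with finite deviation have degree at least $(p-1)^{m-n}$. Section 4 studies boundary data.

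In Section 5 we obtain deviation $1+\varepsilon$ with degree at most $n-1$, for every semialgebraic norm and generic $N$. For polynomial norms the bound improves to the largest odd integer below $n$, and the number of operations is bounded. In Section 6 we prove that both bounds are attained on open sets of $N$, for suitable norms and $m\ge2n-2$. Section 7 gives a consequence for convex feasibility problems, and Section 8 is a summary.

Our subject is the algebraic degree. We do not claim that the number of arithmetic operations is small.

## 2. BASIC CONCEPTS AND DEFINITIONS

Let $2\le n<m$, let $N$ be a real $n\times m$ matrix of rank $n$, and let $S:\mathbb R^m\to\mathbb R^l$ be linear. The space $\mathbb R^l$ may carry any norm. Put $Q=N(F_0)$. For $y\in Q$ and $u\in\mathbb R^l$ define
$$V(y)=\{x\in F_0:Nx=y\},\qquad e(u,y)=\max_{x\in V(y)}\|u-Sx\|,\qquad r(y)=\min_u e(u,y).$$
The *deviation* $\operatorname{dev}(\varphi)$ of $\varphi:Q\to\mathbb R^l$ is the least $C\in[1,\infty]$ such that $e(\varphi(y),y)\le C\,r(y)$ on $Q$. In particular,

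(2.1) if $V(y)=\{x\}$ and $\operatorname{dev}(\varphi)<\infty$, then $\varphi(y)=Sx$.

A *spline* $\sigma(y)$ is an element of least norm in the fiber $N^{-1}(y)$.

The norm is *semialgebraic* if $F_0$ is a semialgebraic set. Examples are the $\ell_p$ norms with rational $p$ and the spectral and nuclear norms. The norm is *polynomial* if $\|x\|^p=P(x)$ is a form of even degree $p$. In this case $P$ is convex. Examples are $\|Tx\|_p$ with $T$ injective and $p$ even, and the Schatten norms of even order.

A statement holds for *generic* $N$ if it holds outside a proper algebraic set of matrices, which may depend on the norm. We write $|\cdot|$ for the Euclidean norm, and $\kappa(n)$ for the largest odd integer smaller than $n$.

**Definition 2.1**

An *algebraic algorithm* is a finite program, in the sense of Blum, Shub and Smale [89], which halts for every $y\in Q$. It may use finitely many real constants, arithmetic operations and comparisons. It may also extract the $j$-th real root of a monic polynomial whose coefficients it has computed.

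Its *degree* $\deg\varphi$ is the supremum, over $y\in Q$, of the product of the degrees of the polynomials whose roots it extracts. It is *bounded* if the number of executed instructions is bounded on $Q$. ∎

Thus degree one means that arithmetic operations and comparisons suffice. If a field $K\subset\mathbb R$ contains the constants of $\varphi$, then
$$[K(y,\varphi(y)):K(y)]\le\deg\varphi\qquad(y\in Q).\tag{2.2}$$

We use quantifier elimination, the transfer principle for real closed fields, and the semialgebraic Sard theorem. See Bochnak, Coste and Roy [98].

## 3. HOMOGENEOUS ALGORITHMS

We first record the price of homogeneity. The count is of the same kind as those in Nie and Ranestad [09] and Kubjas, Kuznetsova and Sodomaco [21].

**Theorem 3.1**

Let $F_0$ be the unit ball of $\ell_p^m$, where $p\ge4$ is even. Let $S=I$ and let $N$ be generic. Every homogeneous algebraic algorithm with finite deviation has degree at least $(p-1)^{m-n}$.

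**Proof**

By strict convexity and (2.1), $\varphi=\sigma$ on $\partial Q$. By homogeneity, $\varphi=\sigma$ on $Q$. This is the argument of Wasilkowski and Woźniakowski [78].

Every spline belongs to
$$X=\{x\in\mathbb C^m:(x_1^{p-1},\dots,x_m^{p-1})\text{ lies in the row space of }N\},$$
which is defined by $m-n$ forms of degree $p-1$. The quotient of $\mathbb C[x]$ by these forms is isomorphic to
$$\mathbb C[\lambda,x]\big/\big(x_i^{p-1}-(N^T\lambda)_i,\ 1\le i\le m\big).$$
This ring is free over $\mathbb C[\lambda]$. For generic $N$ the linear forms $(N^T\lambda)_i$ are pairwise nonproportional. By Kummer theory the ring then becomes a field after tensoring with $\mathbb C(\lambda)$, so it is a domain. Hence $X$ is irreducible of dimension $n$ and degree $(p-1)^{m-n}$.

By Bertini's theorem, $\sum x_i^p$ has no nonzero critical point on the complex kernel of a generic $N$. That is, $X\cap\ker N=\{0\}$. Therefore $N:X\to\mathbb C^n$ is finite of degree $(p-1)^{m-n}$.

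Let $K$ be generated by the entries of $N$ and the constants of $\varphi$. Choose $y\in Q$ with coordinates algebraically independent over $K$. Then $\sigma(y)$ is a generic point of $X$ over $K$, so it has degree $(p-1)^{m-n}$ over $K(y)$. Now apply (2.2). ∎

The next example indicates why the bound $\|x\|\le1$ should help.

**Example 3.1**

Take $\ell_4^m$ and let $\ker N$ be spanned by $\mathbf 1=(1,\dots,1)$. Write the fiber over $y$ as $\{x+t\mathbf 1\}$ with $\sum x_i=0$. Then
$$\frac{\|x+t\mathbf 1\|_4^4-1}{m}=t^4+at^2+bt+c,$$
where
$$a=\frac6m\sum x_i^2,\qquad b=\frac4m\sum x_i^3,\qquad c=\frac1m\Big(\sum x_i^4-1\Big).$$
The spline is given by the real root of the cubic $4t^3+2at+b$. If $y\in\partial Q$, this root is a double root of the quartic, and
$$t=-\frac{b(a^2+12c)}{2a^3-8ac+9b^2}.$$
The denominator equals $2(a+2t^2)(a+6t^2)^2>0$. Thus the spline is rational on $\partial Q$, which is the only place where (2.1) prescribes the answer. The formula is not homogeneous in $y$. ∎

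## 4. CONTACT POINTS

In general a fiber may touch the complexified boundary of $F_0$ at several points. We show that for generic $N$ it does so at few points.

Let $F_0$ be semialgebraic. Choose finitely many disjoint, smooth, locally closed varieties $M_j\subset\mathbb C^m$, defined over $\mathbb R$, which cover $\partial F_0$ and satisfy:

(4.1) each $x\in\partial F_0\cap M_j$ has a neighborhood in $M_j(\mathbb R)$ contained in $F_0$.

Such *strata* exist. Start with $X_0=\mathbb C^m$. Let $X_{j+1}$ be the Zariski closure of the union of the singular locus of $X_j$, its components of nonmaximal dimension, and the boundary of $F_0\cap X_j(\mathbb R)$ relative to $X_j(\mathbb R)$. Then $\dim X_{j+1}<\dim X_j$, and we take $M_j=X_j\setminus X_{j+1}$.

For a polynomial norm we use instead the single stratum $\{P=1\}$. It is smooth by Euler's identity.

**Definition 4.1**

A point $x\in M_j$ is a *contact point over* $y\in\mathbb C^n$ if $Nx=y$ and there is a nonzero $\lambda\in\mathbb C^n$ such that $\lambda^TN$ vanishes on the tangent space $T_xM_j$. ∎

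**Lemma 4.1**

For generic $N$ there are at most $n$ contact points over any $y\in\mathbb C^n$, and only finitely many $y$ have exactly $n$.

**Proof**

Fix $k\in\{n,n+1\}$. Consider the constructible set of complex tuples
$$(N,y,x_1,\dots,x_k,\lambda_1,\dots,\lambda_k)$$
in which the $x_i$ are distinct contact points over $y$, with multipliers $\lambda_i\ne0$. Partition it into finitely many smooth varieties, on each of which every $x_i$ stays in one stratum. By Sard's theorem, for generic $N$ the projection of each piece to the space of matrices is a submersion at all points above $N$.

Fix such a point. Differentiating $y=Nx_i$ and using $\lambda_i^TN\,dx_i=0$, we get
$$\lambda_i^T(dy-dN\,x_i)=0,\qquad i=1,\dots,k,\tag{4.2}$$
for every tangent vector to the piece. Here $dN$ can be any matrix.

Suppose that $\sum c_i\lambda_i=0$. Then (4.2) gives $\sum c_i\lambda_i^T\,dN\,x_i=0$ for every $dN$. Hence $\sum c_if(x_i)\lambda_i=0$ for every linear form $f$. This is again a linear relation among the $\lambda_i$, so the argument can be repeated. The identity therefore holds for every polynomial $f$. Taking $f$ equal to one at $x_i$ and to zero at the other points, we obtain $c_i=0$.

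Thus the $\lambda_i$ are linearly independent, which excludes $k=n+1$. If $k=n$ and $dN=0$, then (4.2) gives $dy=0$. So $y$ is constant on each of the finitely many components of the fiber above $N$. ∎

**Lemma 4.2**

Let the norm be semialgebraic and $N$ generic. There is a finitely generated field $K\subset\mathbb R$ such that, for every $y\in\partial Q$, we have $V(y)=\{\sigma(y)\}$ and
$$[K(y,\sigma(y)):K(y)]\le n-1.$$
For a polynomial norm, $n-1$ may be replaced by $\kappa(n)$. The same statements hold, with the same $K$, over every real closed extension of $\mathbb R$.

**Proof**

Let $\lambda$ be an outer normal to $Q$ at $y$. Every $x\in V(y)$ maximizes $\lambda^TN$ on $F_0$. By (4.1) it is a contact point. Hence the convex set $V(y)$ is finite, and so it is a single point.

Let $K$ contain the entries of $N$ and the coefficients of polynomials defining $F_0$ and the strata. Adjoin also the coordinates of $y$ and $\sigma(y)$ for the finitely many $y\in\partial Q$ which have $n$ contact points. For these $y$ there is nothing to prove.

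For any other $y\in\partial Q$, the contact points form a constructible set over $K(y)$ with at most $n-1$ elements. This set contains all conjugates of $\sigma(y)$ over $K(y)$, which proves the first bound.

If the norm is polynomial, a real contact point is a stationary point of the convex function $P$ on the fiber, with value one. It therefore equals $\sigma(y)$. The remaining contact points occur in complex conjugate pairs. Their total number is thus odd, and is at most $\kappa(n)$.

The assertions about $V(y)$ and about the number of contact points are first order. They transfer to any real closed extension, where the same argument with conjugates applies. ∎

**Lemma 4.3**

Let the norm be polynomial and $N$ generic. For every $y\in\partial Q$, the Hessian $H$ of $P$ at $\sigma(y)$ is positive definite on $\ker N$.

**Proof**

Partition the real set
$$\{(N,x,\lambda):P(x)=1,\ \nabla P(x)=N^T\lambda\}$$
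into finitely many semialgebraic manifolds. Let $N$ be a regular value of the projection on each of them. At the point with $x=\sigma(y)$, tangent vectors satisfy
$$H\,dx=dN^T\lambda+N^Td\lambda,$$
with $dN$ arbitrary.

Let $v\in\ker N$ and $v^THv=0$. Since $H$ is positive semidefinite, $Hv=0$. Hence $\lambda^TdN\,v=0$ for every $dN$. As $\lambda\ne0$, we conclude that $v=0$. ∎

## 5. ALGORITHMS OF SMALL DEGREE

We can now answer (1.1).

**Theorem 5.1**

Let the norm be semialgebraic and $N$ generic. For every $S$ and every $\varepsilon>0$ there is an algebraic algorithm with deviation at most $1+\varepsilon$ which extracts at most one root, of degree at most $n-1$.

**Proof**

If $S$ vanishes on $\ker N$, a linear algorithm is exact. Assume that it does not. Approximating the norm of $\mathbb R^l$ and decreasing $\varepsilon$, we may suppose that this norm is polyhedral and that $\varepsilon$ is rational. Enlarge the field $K$ of Lemma 4.2 by the entries of $S$ and the data of this norm.

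Call $u$ *good for* $y$ if $e(u,y)\le(1+\varepsilon)r(y)$. This is a semialgebraic condition on $(u,y)$, defined over $K$.

A *formula of degree $d$* consists of

- a monic polynomial $q(Y,t)$ of degree $d$ in $t$, whose coefficients are quotients of polynomials in $Y$ over $K$;
- an index $j\le d$;
- a vector $w(Y,t)$ of quotients of polynomials over $K$.

The formula *succeeds* at $y$ if $q(y,\cdot)$ is defined and has a $j$-th real root $t$, and $w(y,t)$ is defined and good for $y$. There are countably many formulas. By Tarski's elimination procedure, the success of a given formula at $y$ can be decided by arithmetic operations and comparisons, without extracting the root.

At every $y\in Q$ some formula of degree at most $n-1$ succeeds. For $y\in\partial Q$ this follows from Lemma 4.2 and the primitive element theorem, with $w(y,t)=S\sigma(y)$. For interior $y$, the set $V(y)$ contains a ball of the fiber, so $r(y)>0$. Then some rational vector $u$ satisfies
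$$e(u,y)<(1+\varepsilon)r(y),\tag{5.1}$$
and the constant formula $w=u$ succeeds.

The algorithm runs through the formulas of degree at most $n-1$ until it finds one that succeeds, and evaluates that one. ∎

The running time of this algorithm has not been bounded as $y$ approaches $\partial Q$. For polynomial norms we show that finitely many formulas suffice.

**Theorem 5.2**

Let the norm be polynomial and $N$ generic. For every $S$ and every $\varepsilon>0$ there is a bounded algebraic algorithm with deviation at most $1+\varepsilon$ which extracts at most one root, of degree at most $\kappa(n)$. In particular, for $n\le3$ a bounded number of arithmetic operations and comparisons suffices.

**Proof**

We keep the reductions and the terminology of the preceding proof, and assume that $K$ contains the coefficients of $P$. The spline is unique, homogeneous and continuous. Put $\delta(y)=1-P(\sigma(y))$. We first establish three facts.

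(i) *For each real $\delta_1>0$, finitely many constant formulas cover $\{y\in Q:\delta(y)\ge\delta_1\}$.*

The map $V$ has a compact convex graph, so it is continuous in the Hausdorff metric on the interior of $Q$. Hence (5.1) persists in a neighborhood of $y$, and (i) follows by compactness.

(ii) *There is a real $\delta_0>0$ such that $Sx$ is good for $y$ whenever $|x-\sigma(y)|\le\delta(y)\le\delta_0$.*

The case $\delta=\delta(y)=0$ is clear. By Lemma 4.3, homogeneity and compactness, the Hessian $H$ at $\sigma(y)$ is uniformly positive definite on $\ker N$ for $\delta\le1/2$. Let
$$E=\{h\in\ker N:\tfrac12h^THh\le\delta\}.$$
Taylor's formula and convexity give, uniformly as $\delta\to0$,
$$(1-\eta)E\subset V(y)-\sigma(y)\subset(1+\eta)E,\qquad\eta=O(\sqrt\delta).$$
Put $\rho=\max_{h\in E}\|Sh\|$. Since $S$ does not vanish on $\ker N$, we have $\rho\ge c\sqrt\delta$ with a fixed $c>0$. The set $SE$ is symmetric, so $r(y)\ge(1-\eta)\rho$. On the other hand, $e(Sx,y)\le(1+\eta)\rho+O(\delta)$. This proves (ii).

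(iii) *Newton's method converges uniformly.*

Let the columns of a matrix $B$ over $K$ form a basis of $\ker N$, and put
$$\nu(x)=x-B\big(B^T\nabla^2P(x)B\big)^{-1}B^T\nabla P(x).$$
This is a rational map over $K$ which preserves fibers. By the uniform definiteness just noted, there are real $c,C>0$ with the following property. If $\delta(y)\le1/2$, $Nx=y$ and $|x-\sigma(y)|\le c$, then $\nu(x)$ is defined and
$$|\nu(x)-\sigma(y)|\le C|x-\sigma(y)|^2.$$

Suppose now that no finite set of formulas of degree at most $\kappa(n)$ covers $Q$. By the compactness theorem of first order logic, there are a real closed extension $R^*$ of $\mathbb R$ and a point $y\in Q(R^*)$ at which none of these formulas succeeds. Facts (i)–(iii) transfer to $R^*$. By (i), $\delta=\delta(y)$ is smaller than every positive real number. By Lemma 4.2, $\delta\ne0$.

Define
$$\mathcal O=\{a\in R^*:|a|^j\delta\le1\text{ for all integers }j\ge1\}.$$
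This is a convex subring of $R^*$ containing $\mathbb R$. Its maximal ideal is
$$\mathfrak m=\{a\in R^*:|a|^j<\delta\text{ for some integer }j\ge1\},$$
and $\delta\in\mathfrak m$. Like every convex subring of a real closed field, $\mathcal O$ is a henselian valuation ring with a real closed residue field. Denote this field by $R'$, and denote residues by bars.

The coordinates of $y$ and $x=\sigma(y)$ lie in $\mathcal O$. Their residues satisfy
$$N\bar x=\bar y,\qquad P(\bar x)=1,\qquad B^T\nabla P(\bar x)=0.$$
Thus $\bar y\in\partial Q(R')$ and $\bar x=\sigma(\bar y)$. By Lemma 4.2 over $R'$, we can write $\bar x=w_0(\bar y,\bar t)$. Here $\bar t$ is a simple root of a monic polynomial $q(\bar y,\cdot)$ of degree at most $\kappa(n)$, and $w_0$ is a polynomial in $t$. The coefficients of $q$ and $w_0$ are rational functions over $K$ whose denominators do not vanish at $\bar y$.

At $y$ these denominators are units of $\mathcal O$. By Hensel's lemma, $q(y,\cdot)$ has a root $t\in\mathcal O$ with residue $\bar t$. Let $x_0$ be the orthogonal projection of $w_0(y,t)$ onto the fiber over $y$. Then $x_0\equiv\sigma(y)$ modulo $\mathfrak m$, so
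$$|x_0-\sigma(y)|^j<\delta\qquad\text{for some integer }j\ge1.$$
In particular this error is infinitesimal. By (iii), each Newton step raises it at least to the power $3/2$. After finitely many steps we reach a point $x_s$ with $|x_s-\sigma(y)|\le\delta$, and $Sx_s$ is good by (ii).

But $Sx_s$ is a rational function of $(y,t)$ over $K$. So a formula of degree at most $\kappa(n)$ succeeds at $y$, which is a contradiction.

Hence finitely many formulas cover $Q$. Testing them in turn gives a bounded algorithm. ∎

## 6. LOWER BOUNDS

We show that neither bound of Section 5 can be reduced. Since the sets of matrices below are open, no other choice of the exceptional algebraic set would help.

**Theorem 6.1**

Let $m\ge2n-2$ and $S=I$. Consider either of the following cases:

(a) $n\ge3$ and $k=n-1$;

(b) $n\ge4$, $k=\kappa(n)$, and $p\ge4$ is any even integer.

There are a norm, arbitrarily close to the Euclidean one, and a nonempty open set of matrices $N$ for which every algebraic algorithm with finite deviation has degree at least $k$. The norm is semialgebraic in case (a), and polynomial of degree $p$ in case (b).

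If $n\ge6$, then for each of these $N$ and each finitely generated field $K\subset\mathbb R$ there is a point $y\in\partial Q$ with $V(y)=\{\sigma(y)\}$ such that $\sigma(y)$ is not expressible by radicals over $K(y)$.

The proof produces a family of fibers having $k$ contact points which cannot be told apart algebraically.

Write $x=(y,z)$ with $z=(\zeta_1,\dots,\zeta_{m-n})$, and let $N_0x=y$. Note that $m-n\ge k-1$. We use $x\cdot x$ for the bilinear sum of squares. In case (a), put $p=4$ and let $\mathcal P$ be the space of sums of a complex quadratic form and a complex quartic form. In case (b), let $\mathcal P$ be the space of complex forms of degree $p$.

Consider configurations $w=(y,z_1,\dots,z_k)$, where $y\in\mathbb C^n\setminus\{0\}$ and the points $z_i\in\mathbb C^{m-n}$ are affinely independent. Let $\mathcal W$ be the set of pairs $(P,w)$, $P\in\mathcal P$, such that
$$P(y,z_i)=1,\qquad\nabla_zP(y,z_i)=0,\qquad i=1,\dots,k.\tag{6.1}$$
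Put $\lambda_i=\nabla_yP(y,z_i)$. Let $\mathcal W^\circ$ be the Zariski open subset of $\mathcal W$ on which the matrices $\nabla_z^2P(y,z_i)$ are nonsingular, the $\lambda_i$ are linearly independent, and every $\lambda_i\cdot y$ is nonzero. Denote its fiber over $P$ by $W_P$.

**Lemma 6.1**

The variety $\mathcal W$ is smooth and irreducible. The set $\mathcal W^\circ$ is nonempty, and its projection to $\mathcal P$ is a submersion. For all $P$ in a nonempty Zariski open set $\mathcal U\subset\mathcal P$, the fiber $W_P$ is smooth and irreducible of dimension $n-k\ge1$.

**Proof**

The last step is the usual two-point argument for Bertini theorems; compare Jouanolou [83].

Choose affine functions $b_i$ with $b_i(z_j)=\delta_{ij}$. Sums of products of $b_i^2$ with affine functions show that a cubic polynomial in $z$ can have arbitrary values and gradients at $z_1,\dots,z_k$.

Let $y,y'$ be linearly independent, and let $\ell,\ell'$ be linear forms dual to them. Given cubics $\sum f_\alpha z^\alpha$ and $\sum f'_\alpha z^\alpha$, the form
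$$\sum_\alpha\big(f_\alpha\ell^{\,p-|\alpha|}+f'_\alpha\ell'^{\,p-|\alpha|}\big)z^\alpha$$
restricts to the first over $y$ and to the second over $y'$, because $p>3$. Thus the conditions (6.1), which are linear in $P$, are independent. They remain so when imposed at two configurations $w,w'$ with independent $y,y'$.

Consequently $\mathcal W$ is a bundle of affine spaces over a smooth irreducible variety. The same is true of
$$\mathcal X=\{(P,w,w'):(P,w),(P,w')\in\mathcal W,\ \ y,y'\text{ linearly independent}\}.$$
Both are therefore smooth and irreducible.

To find a point of $\mathcal W^\circ$, take $y=e_1$, the points $0,e_1,\dots,e_{k-1}$, and a form $P$ of degree $p$ with
$$P(e_1,z)=1+\sum_j\zeta_j^2(1-\zeta_j)^2.$$
The Hessians equal $2I$. Adding forms $y_jg_j(y_1,z)$, $2\le j\le n$, leaves $P(e_1,\cdot)$ unchanged and alters the last $n-1$ coordinates of the $\lambda_i$ arbitrarily. Since $k\le n-1$, we can make the $\lambda_i$ independent. Euler's identity gives $\lambda_i\cdot y=p$.

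At a point of $\mathcal W^\circ$, the gradient equations in (6.1) determine the $z_i$ locally as functions of $(P,y)$. For fixed $P$, the other $k$ equations then have the independent differentials $\lambda_i\cdot dy$. Hence the projection to $\mathcal P$ is a submersion, with fibers of dimension $n-k$.

Moreover, $w\mapsto y$ is an immersion on $W_P$, and $\lambda_1\cdot dy=0$ there. Since $\lambda_1\cdot y\ne0$, the vector $y$ cannot remain in one line through the origin on any component of $W_P$. So any two components, equal or not, contain points $w,w'$ with independent $y,y'$.

By Verdier [76, Corollaire 5.1], a morphism of complex varieties with irreducible target is a locally trivial topological fibration over a nonempty Zariski open set. Let $\mathcal U$ be such a set for $\mathcal W^\circ\to\mathcal P$. The triples in $\mathcal X$ with $P\in\mathcal U$ and $w,w'\in W_P$ form a nonempty Zariski open subset of $\mathcal X$, and hence a connected set.

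On this set the property "$w$ and $w'$ lie in the same component of $W_P$" is locally constant. It holds somewhere, so it holds everywhere. By the preceding paragraph, $W_P$ is connected. Being smooth, it is irreducible. ∎

**Proof of Theorem 6.1**

Define an antiholomorphic involution $\tau$ of $\mathcal W$. In case (a), it is complex conjugation. In case (b), it is conjugation followed by the interchanges $z_{2j}\leftrightarrow z_{2j+1}$, $1\le j\le(k-1)/2$. At a fixed point of $\tau$, the polynomial $P$ and the vectors $y,z_1$ are real.

We use the following standard fact. The fixed set of an antiholomorphic involution of a smooth irreducible complex variety, if nonempty, is a totally real submanifold of maximal dimension. Every proper subvariety meets it in a null set.

We first exhibit fixed points with $y=e_1$ and $z_1=0$. Let $L>0$. In case (a), take $z_{i+1}=Le_i$ and
$$P_L=x\cdot x+\sum_j\Big(\frac{\zeta_j^4}{L^2}-\frac{2y_1\zeta_j^3}{L}\Big).$$
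Then $P_L(e_1,z)=1+\sum\zeta_j^2(1-\zeta_j/L)^2$, so (6.1) holds.

In case (b), take $z_{2j},z_{2j+1}=L(e_{2j-1}\pm ie_{2j})$ and
$$P_L=(x\cdot x)^{p/2}-\frac p2(z\cdot z)\,h(z),$$
where
$$h(z)=(2L)^{2-p}\sum_{j=1}^{(k-1)/2}\Big[(\zeta_{2j-1}+i\zeta_{2j})^{p-2}+(\zeta_{2j-1}-i\zeta_{2j})^{p-2}\Big].$$
The form $h$ is real. At $z_2,\dots,z_k$ we have $z\cdot z=0$ and $h=1$. Again (6.1) holds.

As $L\to\infty$, $P_L$ tends to $x\cdot x$ in case (a) and to $(x\cdot x)^{p/2}$ in case (b). Fix a large $L$. Arbitrarily near the point just constructed there is a fixed point of $\tau$ which lies in $\mathcal W^\circ$ and over $\mathcal U$. The projection to $\mathcal P$ is a submersion there, and it intertwines $\tau$ with conjugation. We thus obtain a nonempty open set $\Omega$ of real polynomials near $P_L$ with the following property. For each $P\in\Omega$, the variety $W_P$ is irreducible and contains a fixed point of $\tau$ with $(y,z_1)$ near $(e_1,0)$.

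For $P\in\Omega$, let $F_0$ be the component of $\{P\le1\}$ containing the origin. If $L$ is large and $\Omega$ is close to $P_L$, then $F_0$ is a symmetric, strictly convex body close to the Euclidean ball, and $P$ is convex near it. In case (b), $F_0$ is the unit ball of the polynomial norm $P^{1/p}$. At the fixed points under consideration, (6.1) says that the fiber of $N_0$ is tangent to $F_0$ at $(y,z_1)$. Hence
$$y\in\partial Q,\qquad V(y)=\{(y,z_1)\}.\tag{6.2}$$

Let $K\subset\mathbb R$ be finitely generated and contain the coefficients of $P$. There are countably many proper subvarieties of $W_P$ defined over $K$. We may therefore choose the fixed point $w$ in (6.2) outside all of them. Then $K(w)$ is the function field of $W_P$ over $K$.

The symmetric group $\mathfrak S_k$ acts faithfully on this field by permuting the $z_i$. Its fixed field $K_1$ contains $K(y)$. Since the $z_i$ are distinct, $K_1(z_1)$ has degree $k$ over $K_1$. Its normal closure is $K(w)$, with Galois group $\mathfrak S_k$. Thus
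$$[K(y,\sigma(y)):K(y)]\ge k.\tag{6.3}$$
If $n\ge6$, then $k\ge5$ and $\mathfrak S_k$ is not solvable. In that case $\sigma(y)$ is not expressible by radicals over $K_1$, nor over any subfield of $K_1$.

Given an algorithm with finite deviation, include its constants in $K$. Then (2.1), (2.2) and (6.3) give $\deg\varphi\ge k$. This proves the theorem for $N_0$ and every $P\in\Omega$.

Finally, fix $P\in\Omega$. Every $N$ near $N_0$ has the form $N_0A$ with $A$ near the identity. The substitution $x'=Ax$ turns the problem $(P,N)$ into $(P\circ A^{-1},N_0)$, and $P\circ A^{-1}\in\Omega$. After adjoining the entries of $A$ to $K$, the same conclusions hold for $N$. ∎

**Remark 6.1**

In case (b) the norm can be taken of the form $\|Tx\|_p$, with $T$ a linear map into some $\ell_p^M$. Indeed, $(x\cdot x)^{p/2}$ is a positive multiple of the average of $(u\cdot x)^p$ over all unit vectors $u$, and these powers span the forms of degree $p$. It is therefore an interior point of the cone of sums of $p$-th powers of linear forms. ∎

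**Remark 6.2**

For bounded algorithms, the lower bound survives the removal of any null set of data. We may measure errors in the Euclidean norm. Suppose that $\varphi$ is bounded and $e(\varphi(y),y)\le C\,r(y)$ almost everywhere on $Q$. The set where this fails is semialgebraic, so it lies in a hypersurface.

Take $y$ as in (6.3), with $K$ containing the constants of $\varphi$. Choose a rational vector $v$ such that, for small $s>0$, the point $y+sv$ lies in the interior of $Q$ and off the hypersurface. Since $V(y+sv)$ shrinks to $\{\sigma(y)\}$, we have $\varphi(y+sv)\to\sigma(y)$ as $s\to0$.

For small $s$ the computation follows a single path. The germ of $\varphi(y+sv)$ thus lies in an extension of $K(y)(s)$ of degree at most $\deg\varphi$. Its limit lies in the residue field of this extension at $s=0$, whose degree over $K(y)$ is no larger. By (6.3), $\deg\varphi\ge k$. ∎

## 7. RELATION TO CONVEX FEASIBILITY

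The proof of Lemma 4.1 uses neither symmetry nor boundedness. It therefore has a consequence for the field of definition of feasible points.

**Theorem 7.1**

Let $F\subset\mathbb R^m$ be a closed, convex, semialgebraic set with nonempty interior. There is a finitely generated field $K$ such that, for generic $N$ and every $y\in N(F)$, the system
$$x\in F,\qquad Nx=y$$
has a solution of degree at most $n$ over $K(N,y)$. For the cone of positive semidefinite matrices one may take $K=\mathbb Q$.

**Proof**

Choose strata for $F$ as in Section 4, and let $K$ be a field over which they are defined. If the fiber meets the interior of $F$, it does so at a point with coordinates in $K(N,y)$. Otherwise the fiber lies in a supporting hyperplane of $F$, and every solution is a contact point. Its conjugates over $K(N,y)$ are also contact points, so Lemma 4.1 applies.

For the semidefinite cone, the varieties of symmetric matrices of fixed rank are strata satisfying (4.1), and they are defined over $\mathbb Q$. ∎

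Thus a feasible semidefinite system with $n$ rational equations, whose left-hand sides avoid a fixed hypersurface, has a solution in a number field of degree at most $n$. This holds for every rational right-hand side and every matrix size.

By comparison, the general bound of Porkolab and Khachiyan [97] is exponential, as is the degree of optimal solutions found by Nie, Ranestad and Sturmfels [10]. Scheiderer [16] gave feasible rational systems with no rational solution.

## 8. SUMMARY

We have considered finite dimensional problems with generic information of cardinality $n\ge2$. The answer to (1.1) is affirmative. For recovery of $x$ in $\ell_p^m$ with even $p\ge4$, a homogeneous algorithm with finite deviation has degree at least $(p-1)^{m-n}$. A nonhomogeneous one achieves deviation $1+\varepsilon$ with degree less than $n$.

The answer to (1.2), in the worst case over dimensions and norms, is exactly $n-1$ for semialgebraic norms and exactly $\kappa(n)$ for polynomial norms. It is the same for deviation $1+\varepsilon$ as for any finite deviation. Arithmetic operations and comparisons always suffice precisely when $n=2$ in the first class and $n\le3$ in the second. In both classes, outputs expressible by radicals always suffice precisely when $n\le5$.

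For polynomial norms the algorithms use a bounded number of operations, but we have no estimate of that number. We do not know whether the algorithms of Theorem 5.1 can be made bounded for every semialgebraic norm.
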